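# A Single-Comparison Proof of the Greedy Guarantee for Multi-Fidelity Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Zhang, Li, Chen and Xie (NeurIPS 2023), which bounds the information collected by a greedy batch of multi-fidelity experiments. Their proof, like the classical one for submodular maximization, sums diminishing-returns inequalities at every greedy step and then solves a recurrence. We prove the theorem, with the same hypotheses and constants, without either stage. The pigeonhole principle selects one slow step of the greedy batch and one fast step of the optimal batch, and comparing the two gives the bound. Approximate submodularity, the greedy rule and the bound on the costs are each applied once.

## 1 Introduction

Active causal discovery learns a causal model by choosing interventions. When the interventions can be run on oracles of different accuracy and cost, a natural way to fill a batch is to keep adding the experiment with the largest information gain per unit cost. Zhang et al. [1, Theorem 4] show that if the information is $\epsilon$-submodular and the costs differ by a factor of at most $B_\lambda$, this method attains a fraction $1-\exp(-1/B_\lambda)$ of the optimum, up to an explicit additive error.

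Their proof follows the analysis of Nemhauser, Wolsey and Fisher [2], whose textbook form is the simplest earlier route to the theorem that we know. It rests on two lemmas. A *summation lemma* bounds the distance to the optimum by a sum of marginal gains, using diminishing returns for each optimal experiment. A *recurrence lemma* then combines the bounds obtained at all $n$ greedy steps. The error $\epsilon$ has to be carried through both.

To avoid these lemmas, we choose where to apply the hypotheses before applying them. The key is to measure the progress of the greedy method against a number $U$ computed from its own final value, rather than against the optimum. A step that is slow relative to $U$ exists for every sequence of values, whether or not it comes from a submodular function. One comparison at that step shows that the optimum is at most $U+n\epsilon$.

This paper makes two contributions: (1) it gives a self-contained proof of the full theorem, consisting of two pigeonhole selections and one chain of inequalities. (2) Separately from the proof, it gives two examples that fix the scope of the guarantee. One of them shows that the auxiliary Theorem 3 of [1] is false as stated, and we supply a replacement.

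## 2 Preliminaries

### 2.1 Batches of Multi-Fidelity Experiments

There are $M$ oracles with parameters $\Phi=(\phi_1,\dots,\phi_M)$, of which $\phi_M$ describes the true causal model. An experiment $e$ specifies an intervention and an oracle. It has a cost $\lambda_e>0$ and returns a sample $x_e$. Let $\Omega$ be the set of experiments, with repetitions counted as distinct elements. For finite $S\subseteq\Omega$, write $x_S=(x_e)_{e\in S}$ and
$$
g(S)=I(x_S;\phi_M),\qquad \Delta(e\mid S)=g(S\cup\{e\})-g(S).
$$
Conditioning on the designs and on the data already collected is left implicit. The values of $g$ are taken to be finite, so that the gains $\Delta$ are defined, and $g(\emptyset)=0$.

**Definition 1** ($\epsilon$-submodular [1, 4]). For $\epsilon\ge0$, the function $g$ is *$\epsilon$-submodular* if
$$
\Delta(e\mid T)\le\Delta(e\mid S)+\epsilon\qquad\text{whenever } S\subseteq T \text{ and } e\notin T. \tag{1}
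$$

### 2.2 The Greedy Method

We use the rule analyzed in [1, Appendix F]. Starting from $S_0=\emptyset$, it sets $S_{j+1}=S_j\cup\{e_{j+1}\}$, where
$$
e_{j+1}\in\arg\max_{e\notin S_j}\ \frac{\Delta(e\mid S_j)}{\lambda_e}. \tag{2}
$$
Ties are broken arbitrarily. As in [1], the batch $S_n$ is compared with a batch $S^*$ of the same size $n\ge1$. Section 5.1 discusses the variant that excludes unaffordable experiments.

## 3 The Single-Comparison Proof

### 3.1 The Guarantee

**Theorem 1** ([1, Theorem 4]). *Let $g$ be non-decreasing and $\epsilon$-submodular, and let $\lambda_e/\lambda_{e'}\le B_\lambda$ for all $e,e'\in\Omega$. Then every batch $S^*$ of $n$ experiments, in particular an optimal one, satisfies*
$$
g(S_n)\ge\bigl(1-\exp(-1/B_\lambda)\bigr)\,g(S^*)-B,
\qquad
B=\frac{\epsilon}{B_\lambda}\sum_{i=1}^n\Bigl(1-\frac1{nB_\lambda}\Bigr)^{i-1}.
$$

*Proof.* Put $g_j=g(S_j)$, $\;q=1-\frac1{nB_\lambda}\in[0,1)$ and $U=g_n/(1-q^n)$.

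**A slow greedy step.** The sequence $q^{\,n-j}(U-g_j)$, $0\le j\le n$, begins and ends at $q^nU$, so it cannot fall at every step.¹ Hence $U-g_{j+1}\ge q\,(U-g_j)$ for some $j<n$, that is,
$$
\Delta(e_{j+1}\mid S_j)\le\frac{U-g_j}{nB_\lambda}. \tag{3}
$$

**A fast optimal step.** Add the members of $S^*\setminus S_j$ to this $S_j$ one at a time. There are between $1$ and $n$ of them. Their gains are nonnegative and total $g(S_j\cup S^*)-g_j\ge g(S^*)-g_j$. Hence one of them, say $o$, joins a set $T\supseteq S_j$ with
$$
\Delta(o\mid T)\ge\frac{g(S^*)-g_j}{n}. \tag{4}
$$

**The comparison.** Using $\lambda_o/\lambda_{e_{j+1}}\le B_\lambda$ in the third inequality, we get
$$
\frac{g(S^*)-g_j}{n}
\overset{(4)}{\le}\Delta(o\mid T)
\overset{(1)}{\le}\Delta(o\mid S_j)+\epsilon
\overset{(2)}{\le}B_\lambda\,\Delta(e_{j+1}\mid S_j)+\epsilon
\overset{(3)}{\le}\frac{U-g_j}{n}+\epsilon .
$$
The term $g_j$ cancels and leaves $g(S^*)\le U+n\epsilon$. Equivalently,
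$$
g_n\ge(1-q^n)\,g(S^*)-n\epsilon\,(1-q^n). \tag{5}
$$
This proves the theorem, since $q^n\le\exp(-1/B_\lambda)$, $\;g(S^*)\ge0$ and $B=n\epsilon(1-q^n)$. ∎

¹ The case $q=0$ occurs only for $n=B_\lambda=1$. With the convention $q^0=1$, the cancelled factor $q^{\,n-j-1}$ is always positive.

*Remark.* The selection of $j$, $o$ and $T$ does not use (1). For every non-decreasing $g$, inequality (5) therefore holds with $\epsilon$ replaced by the single number $\Delta(o\mid T)-\Delta(o\mid S_j)$.

### 3.2 Comparison with the Existing Proofs

The proof in [1] can already be shortened by a known device: measuring the gap from $g(S^*)-n\epsilon$ makes its recurrence homogeneous (compare [5]). We therefore compare with that streamlined classical argument as well.

| | Proof in [1] | Streamlined classical proof | Section 3.1 |
|---|---|---|---|
| Greedy steps at which the hypotheses are applied | $n$ | $n$ | 1 |
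| Instances of (1) | up to $n^2$ | up to $n(n-1)$ | 1 |
| Comparisons drawn from (2) | up to $n^2$ | up to $n^2$ | 1 |
| Summation lemma | needed | needed | not needed |
| Recurrence | inhomogeneous | homogeneous | none |

Both lemmas are replaced by the same elementary fact: among finitely many increments, one is at least the average. The error enters in one place and is never propagated.

## 4 Related Works

**Greedy Submodular Maximization.** The case $\epsilon=0$, $B_\lambda=1$ is the theorem of Nemhauser, Wolsey and Fisher [2]. Goundan and Schulz [3] obtain the factor $1-\exp(-1/\alpha)$ when each greedy choice is within a factor $\alpha$ of the best, which is the role $B_\lambda$ plays here. Krause and Cevher [4] use the additive notion (1), and Krause, Singh and Guestrin [5] prove a bound of the form $(1-1/e)(\mathrm{OPT}-n\epsilon)$ for sensor placement. The two classical lemmas appear as Claims 1 and 2 in [6]. Recent treatments still iterate a recurrence for the gap [7, Section 5.2; 8].

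**Sources of the Two Selections.** Closest to our slow step is the dual-fitting analysis of Chakrabarty and Cote [6, Section 2.4], which continues the linear-programming view of [2]. For $\epsilon=0$ and equal costs, it expresses $U$ as a weighted average of $n$ upper bounds on the optimum. That identity also implies that a step satisfying (3) exists. The fast step adapts the averaging argument familiar from greedy set cover [9]. Our contribution is to make both selections first, the slow one by the equal-endpoints observation, so that one instance of diminishing returns suffices.

**Multi-Fidelity Batches.** Li et al. [10] analyze the cost-weighted greedy method for multi-fidelity active learning. Their guarantees apply before the budget restricts the choice, or when the last query may exceed it. The loss caused by a hard budget is well known [7, 10], and Section 5.1 is an instance of it.

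## 5 Examples

This section, which the proof does not use, answers two questions: (1) can rule (2) be restricted to the experiments that still fit a budget? (2) Can $\epsilon$-submodularity be deduced from pairwise approximate independence?

### 5.1 Restriction to Affordable Experiments

Equation (8) of [1] includes a budget filter, whereas the proof in its Appendix F uses (2). The theorem has to be read with (2), because it fails for the filtered rule even when the two batches have equal size.

Let $\phi_M$ consist of independent blocks $P,Q,R$ of $10$, $11$ and $2$ fair bits. Three experiments reveal $P$, $Q$ and $(P,R)$, at costs $10$, $11$ and $11$. Then $g$ counts the revealed bits, so we may take $\epsilon=0$ and $B_\lambda=11/10$.

With budget $21$, the filtered rule takes $(P,R)$ and can then afford only $P$. It obtains $12$ bits. The optimal pair reveals $P$ and $Q$ and obtains $21$ bits, and $21\,(1-\exp(-10/11))>12.5$.

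Our proof does apply to the filtered rule whenever the selected experiment $o$ is still affordable at the selected step $j$.

### 5.2 Pairwise Independence

Theorem 3 of [1] asserts that $g$ is $\epsilon$-submodular if $I(x_s;x_t\mid\phi_M)\le\epsilon$ for all distinct experiments $s,t$. The following Gaussian model is a counterexample.

Take two oracles on the known graph $X_1\to X_2$. Oracle $m$ has parameter $\phi_m=(a,b_m)$ and mechanism $X_2=a+b_mX_1+\xi$. The variables $a,b_1,b_2$ and the noise $\xi$ of each experiment are independent standard normals. The experiments are $\mathrm{do}(X_1=v)$ with $|v|\le1$.

Given $\phi_2$, a sample from oracle 2 is independent of all other samples. Two samples from oracle 1 have conditional correlation $vv'/\sqrt{(1+v^2)(1+v'^2)}$, which is at most $1/2$ in absolute value. The pairwise condition thus holds with $\epsilon=\frac12\ln\frac43$.

On oracle 1, let $e$ use $v=1$, and let $T$ consist of two experiments with $v=-1$. The posterior precision matrices of $(a,b_1)$ after $\{e\}$, $T$ and $T\cup\{e\}$ are
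$$
\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\begin{pmatrix}3&-2\\-2&3\end{pmatrix},\qquad
\begin{pmatrix}4&-1\\-1&4\end{pmatrix}.
$$
The posterior variances of $a$ are therefore $\frac23$, $\frac35$ and $\frac4{15}$. For these batches $g(S)=-\frac12\ln\operatorname{Var}(a\mid x_S)$, so
$$
\Delta(e\mid T)-\Delta(e\mid\emptyset)=\tfrac12\ln\tfrac94-\tfrac12\ln\tfrac32=\tfrac12\ln\tfrac32>\epsilon .
$$
The step that fails in [1, Appendix E] is the first equality, which assumes that conditioning on earlier samples leaves the pairwise information unchanged.

Theorem 1 is unaffected, because it assumes (1) directly. The following sufficient condition, proved in Appendix A, can replace the pairwise one.

**Proposition 2.** *If the samples are independent given $\Phi$, and $I(x_e;\Phi\mid\phi_M)\le\epsilon$ for every experiment $e$, then $g$ is non-decreasing and $\epsilon$-submodular.*

## 6 Conclusion

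The greedy guarantee for multi-fidelity batches follows from comparing one slow greedy step with one fast optimal step, with no summation lemma and no recurrence. The proof shows that a single violation of diminishing returns controls the additive error. It would be useful to bound that violation from the fitted model and the observed run, since it may be much smaller than the worst-case $\epsilon$.

# Appendix

## A Proof of Proposition 2

By the chain rule, $\Delta(e\mid S)=I(x_e;\phi_M\mid x_S)\ge0$, so $g$ is non-decreasing. Whenever $x_e$ is independent of $Y$ given $(\Phi,Z)$, the chain rule also gives
$$
I(x_e;\Phi\mid Y,Z)\le I(x_e;\Phi,Y\mid Z)=I(x_e;\Phi\mid Z). \tag{6}
$$
Let $S\subseteq T$ and $e\notin T$. Since $\phi_M$ is a component of $\Phi$,
$$
\begin{aligned}
\Delta(e\mid T)&\le I(x_e;\Phi\mid x_T)\le I(x_e;\Phi\mid x_S)\\
&=\Delta(e\mid S)+I(x_e;\Phi\mid\phi_M,x_S)\le\Delta(e\mid S)+\epsilon .
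\end{aligned}
$$
The second inequality is (6) with $(Y,Z)=(x_{T\setminus S},x_S)$. The last one is (6) with $(Y,Z)=(x_S,\phi_M)$, followed by the hypothesis. ∎

## B Limitations

The streamlined classical proof is itself short, and on the page it is about as long as ours. The simplification over it is the structural one recorded in Section 3.2. The two arguments are also related: our selections are the pigeonhole counterparts of its two lemmas, and the same geometric weights appear. Inequality (5) can be obtained by the classical argument too, so we claim no new approximation ratio.
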